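# Policy Optimization for Markovian Jump Linear Systems Beyond Mean Square: Disconnected Feasible Sets and Heavy-Tail Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence results for policy optimization on Markovian jump linear systems (MJLS) are set on the mean-square stabilizing gains. The accuracy of sampled costs, however, depends on higher moments. In this paper, we ask what happens to the feasible set when the second moment is replaced by the $p$-th. First, we prove that this set is connected for every MJLS with $d$ states if and only if $p=2$, or $d=1$, or $d=2$ and $p\ge1$. For each $p\neq2$, three states and one input suffice to make any finite simplicial complex a homotopy retract of it. Next, we return to the quadratic cost. For each $r>1$, we give an eight-mode system whose rollout cost is bounded at both the zero gain and the optimal gain, while every path between them meets a gain at which the rollout cost has infinite $r$-th moment. Finally, for rational $p\ne2$, deciding whether the feasible set is nonempty is NP-hard, and deciding whether two gains are connected in it is PSPACE-hard. The state and the mode are fully observed throughout.

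## I. Introduction

Linear quadratic control has become a standard test case for the policy search methods of reinforcement learning [1]. For linear time-invariant (LTI) systems, gradient methods reach the optimal gain from any stabilizing gain, even though the problem is non-convex [2]. Jansch-Porto, Hu, and Dullerud [3] proved the same for Markovian jump linear systems (MJLS) [4]. They showed that the cost is coercive and gradient dominated on the set of mean-square stabilizing gains, and they pointed to model-free implementations based on sampled trajectories.

Passing from LTI systems to MJLS forces a choice of stability notion. An LTI system that is stable in one moment is stable in all of them. For MJLS the notions differ [5], and products of random matrices typically produce power-law tails [6]. So each $p>0$ has its own set $\mathbb K_p$ of stabilizing gains. These sets matter even for the quadratic problem: the cost of one rollout has a finite mean exactly on $\mathbb K_2$, and a finite variance exactly on $\mathbb K_4$. Is the benign landscape of [3] due to full observation, or to the exponent two? In particular, if the initial and optimal gains both have finite variance, can a local search travel between them with finite variance all the way?

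To our knowledge, these questions have not been studied. Work on general moments has concentrated on testing the stability of a given system [5], [7]. Connectivity is known for LTI state feedback [8]. For mean-square stabilization it follows from a convex change of variables (see [4], and [9] for multiplicative noise). Disconnected feasible sets are known for decentralized control [10] and dynamic output feedback [11], and static output feedback stabilization was recently proved to be hard [12]–[14]. All of these negative results restrict what the controller can observe.

In this paper, we show that the exponent two is essential. First, we determine all pairs $(p,d)$ for which $\mathbb K_p$ is always connected, and show that its topology is arbitrarily complicated once $p\ne2$ and $d\ge3$ (Theorem 1). Next, we prove that the three methods of [3], run with small steps, can be forced through gains with arbitrarily heavy tails (Theorem 2). We then show that the natural cost of order $p$ can have arbitrarily bad local minima (Theorem 3). Finally, we prove hardness results with three states and one input (Theorem 4).

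Our positive results build on three known ideas: a value function certifies the stability of the next iterate [3], a policy class closed under policy improvement has a benign landscape [15], and value iteration admits relative error bounds [16]. The threshold $d=3$ parallels Kakutani's characterization of Euclidean norms by linear projections [17]. The main new ingredient is Lemma 5, which turns the difference between $\epsilon^2$ and $\epsilon^p$ into an either-or constraint on the gains.

## II. Background and Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $B^\dagger$ for the pseudoinverse, and $e_1,e_2,\dots$ for the standard basis. Inequalities between tuples of functions hold componentwise and pointwise.

A space $X$ is a *homotopy retract* of $Y$ if there are continuous maps $\iota:X\to Y$ and $\varrho:Y\to X$ with $\varrho\circ\iota$ homotopic to the identity. The homology groups of $X$ are then direct summands of those of $Y$. Moreover, a path joins $\iota(x)$ to $\iota(x')$ if and only if a path joins $x$ to $x'$. The empty set counts as connected.

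### B. Markovian Jump Linear Quadratic Control

Consider the system
$$x_{t+1}=A_{\omega(t)}x_t+B_{\omega(t)}u_t,\qquad u_t=-K_{\omega(t)}x_t,$$
with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^k$. The mode $\omega(t)$ is a finite Markov chain with transition probabilities $p_{ij}$ and initial probabilities $\pi_i>0$. The initial state is bounded, independent of the chain, and satisfies $\mathbb E[x_0x_0^T]\succ0$. We set $\Gamma_i=A_i-B_iK_i$ and $\mathcal E_i(V)=\sum_jp_{ij}V_j$.

Given $Q_i\succ0$ and $R_i\succ0$, the stage cost, the rollout cost, and the expected cost are
$$\ell_t=x_t^TQ_{\omega(t)}x_t+u_t^TR_{\omega(t)}u_t,\qquad J(K)=\sum_{t\ge0}\ell_t,\qquad C(K)=\mathbb E J(K).$$

**Proposition 1** ([3]). *Let $K^0$ be mean-square stabilizing. Then $C$ has compact sublevel sets and a unique minimizer $K^*$, with $K_i^*=0$ whenever $B_i=0$. For all sufficiently small constant step sizes, the gradient, Gauss-Newton, and natural policy gradient methods started at $K^0$ remain in $\{C\le C(K^0)\}$ and converge to $K^*$. Their update directions are continuous on this set.*

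### C. Problem Setup: Moment Stabilizing Gains

Let $\Phi_t=\Gamma_{\omega(t-1)}\cdots\Gamma_{\omega(0)}$. For $0<p<\infty$, define
$$\phi_t(K)=\max_i\mathbb E\big[\|\Phi_t\|^p\mid\omega(0)=i\big],\qquad \mathbb K_p=\{K:\phi_t(K)\to0\}.$$
Equivalently, $K\in\mathbb K_p$ if $\mathbb E\|x_t\|^p\to0$ from every initial state and mode. We define $\mathbb K_\infty$ in the same way, with $\phi_t$ the maximum of $\|\Phi_t\|$ over mode sequences of positive probability. The letter $p$ always denotes a finite exponent.

The feasible set of [3] is $\mathbb K_2$. By Jensen's inequality, $\mathbb K_\infty\subseteq\mathbb K_{p'}\subseteq\mathbb K_p$ for $p<p'$. We also define the cost of order $p$,
$$C_p(K)=\mathbb E\sum_{t\ge0}\ell_t^{p/2},$$
so that $C_2=C$.

**Problem: Connectivity of the Feasible Set.** *For which $p$ and $d$ is $\mathbb K_p$ connected for every MJLS with $d$ states?*

The first lemma relates these sets to the costs.

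**Lemma 1.** *The following statements hold.*

1. *The sets $\mathbb K_p$ and $\mathbb K_\infty$ are open. On each of them, $\phi_t$ decays exponentially, locally uniformly in $K$.*
2. *$C_p$ is finite exactly on $\mathbb K_p$, and its sublevel sets are compact.*
3. *For $r\ge1$, $\mathbb EJ(K)^r<\infty$ if and only if $K\in\mathbb K_{2r}$. If $K\in\mathbb K_\infty$, then $J(K)$ is bounded.*

*Proof.* The Markov property gives $\phi_{t+t'}\le\phi_t\phi_{t'}$. Hence $\phi_t\to0$ if and only if $\phi_t<1$ for some $t$. Each $\phi_t$ is continuous in $K$, and Statement 1 follows.

Set $\gamma_p=\min_{\|f\|=1}\mathbb E|f^Tx_0|^p>0$. Taking $f$ to be a top right singular vector of a matrix $F$, we get
$$\mathbb E\|Fx_0\|^p\ge\gamma_p\|F\|^p.\tag{1}$$
So for fixed $K$, $\mathbb E\ell_t^{p/2}$ lies between two positive multiples of $\phi_t(K)$. This identifies the domain of $C_p$. As a supremum of continuous functions, $C_p$ has closed sublevel sets. They are bounded by (1) applied to $u_0$.

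Statement 3 follows from Statements 1 and 2 and the bounds
$$C_{2r}(K)\le\mathbb EJ(K)^r\le\Big(\sum_t(\mathbb E\ell_t^r)^{1/r}\Big)^r.\qquad∎$$

All our examples run in rounds of bounded length, which reduces stability to a scalar test.

**Lemma 2.** *Suppose that from every mode the chain enters a mode $o$ within a bounded number of steps. Suppose also that every transition into $o$ leaves the state in $\mathrm{span}(e_1)$. Starting from state $e_1$ in mode $o$, let $Me_1$ be the state at the first return to $o$. Then $K\in\mathbb K_p$ if and only if $\mathbb E|M|^p<1$. If $\max|M|<1$, then $K\in\mathbb K_\infty$.*

*Proof.* Successive rounds multiply the state by independent copies of $M$. Within a round, and before the first entry into $o$, the norm grows by at most a constant factor. Thus $\sum_t\mathbb E\|x_t\|^p$ is finite for all initial conditions if and only if $\sum_l(\mathbb E|M|^p)^l$ is finite. The last claim follows from the same bounds, applied along each path. ∎

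## III. Optimization Landscape and Feasible Set Properties

### A. The Contractible Cases

Let $p\ge1$. For $K\in\mathbb K_p$, define
$$V_i^K(x)=\sum_{t\ge0}\mathbb E\big[\|\Phi_tx\|^p\mid\omega(0)=i\big].$$
This function is convex, even, and homogeneous of degree $p$ in $x$. By Lemma 1 it is jointly continuous in $(K,x)$. It satisfies $V_i^K(x)=\|x\|^p+\mathcal E_i(V^K)(\Gamma_ix)$.

Conversely, suppose that a gain $K$, finite nonnegative functions $V_i$, and a constant $\kappa>0$ satisfy
$$\kappa\|x\|^p+\mathcal E_i(V)(\Gamma_ix)\le V_i(x)\quad\text{for all }i,x.\tag{2}$$
Summing along trajectories gives $K\in\mathbb K_p$ and $\kappa V^K\le V$. If the $V_i$ are convex, the gains satisfying (2) form a convex set.

We also use the monotone operator
$$(\mathcal BV)_i(x)=\|x\|^p+\inf_u\mathcal E_i(V)(A_ix+B_iu).$$

**Lemma 3.** *Let $p\ge1$. Suppose that $p=2$, or that every $B_i$ has rank $0$, $d-1$, or $d$. Then there is a continuous map $\Pi:\mathbb K_p\to\mathbb K_p$, homotopic to the identity, with $V^{\Pi K}\le\mathcal BV^K$.*

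*Proof.* The function $W=\mathcal E_i(V^K)$ is $\|\cdot\|^p$ plus a nonnegative convex function. It has a unique minimizer on the affine set $A_ix+\operatorname{im}B_i$. Indeed, the minimizer is $0$ if this set contains $0$, and otherwise $\|\cdot\|^p$ is strictly convex on the set.

We claim that the minimizer is linear in $x$. This is clear if $B_i$ has rank $0$ or $d$, and if $p=2$, when $W$ is a quadratic form. If $\operatorname{im}B_i=f^\perp$ with $f\ne0$, let $\xi^\circ$ minimize $W$ on $\{\xi:f^T\xi=1\}$. Since $W$ is even and homogeneous, the minimizer is $(f^TA_ix)\xi^\circ$.

Write the minimizer as $\Gamma_i'x$ and set $(\Pi K)_i=B_i^\dagger(A_i-\Gamma_i')$. This gain has closed-loop matrices $\Gamma_i'$. It is continuous in $K$, because the minimizer is unique, $W$ is jointly continuous, and $W\ge\|\cdot\|^p$.

Both $K$ and $\Pi K$ satisfy (2) with $V=V^K$ and $\kappa=1$. So the segment between them lies in $\mathbb K_p$, which gives the homotopy. We also get $V^{\Pi K}\le V^K$, and therefore
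$$V_i^{\Pi K}(x)\le\|x\|^p+\mathcal E_i(V^K)(\Gamma_i'x)=(\mathcal BV^K)_i(x).\qquad∎$$

Next, we show that iterating $\Pi$ moves any compact set into a convex part of $\mathbb K_p$.

**Lemma 4.** *Under the hypotheses of Lemma 3, $\mathbb K_p$ is empty or contractible.*

*Proof.* Let $S\subset\mathbb K_p$ be nonempty and compact. Choose $H>1$ such that $V_i^K(x)\le H\|x\|^p$ for all $K\in S$.

Define $U_i^0(x)=\|x\|^p$ and $U^{l+1}=\mathcal BU^l$. These functions are convex. Since $\mathcal BV^K\le V^K$, induction gives $U^l\le V^K$ for every $K\in\mathbb K_p$. In particular, $U_i^l(x)\le H\|x\|^p$.

Set $\beta_l=H(1-1/H)^l$. We claim that $V^{\Pi^lK}\le(1+\beta_l)U^l$ for $K\in S$. This holds for $l=0$, and the induction step is
$$V^{\Pi^{l+1}K}\le\mathcal B\big((1+\beta_l)U^l\big)=(1+\beta_l)U^{l+1}-\beta_l\|\cdot\|^p\le(1+\beta_{l+1})U^{l+1}.$$

Fix $l$ with $\beta_lH\le1/2$. Any $K'\in\Pi^l(S)$, with closed-loop matrices $\Gamma_i'$, satisfies
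$$\|x\|^p+\mathcal E_i(U^l)(\Gamma_i'x)\le V_i^{K'}(x)\le U_i^l(x)+\tfrac12\|x\|^p.$$
Thus $\Pi^l(S)$ lies in the convex subset of $\mathbb K_p$ defined by (2) with $V=U^l$ and $\kappa=1/2$.

The inclusion of every compact subset is therefore null-homotopic, so $\mathbb K_p$ is path connected with trivial homotopy groups. It is open in a Euclidean space, and hence contractible by Whitehead's theorem [18, Thm. 4.5]. ∎

### B. An Either-Or Constraint for $p\ne2$

The negative results use a mode that can be entered in two ways and left in two ways. We first describe the resulting multiplier $M$, and then build systems that produce it.

An *entry type* and an *exit type* are drawn independently. Each is *rare* with probability $\delta$ and *common* otherwise. Given the types, an index is drawn from a finite set, and every index has conditional probability at least $\nu$. Each index carries three real numbers $w,w',y$. Let $\sigma$ be a fair sign and $\tau$ a finitely supported random variable, independent of each other and of these draws. Then $|M|$ is the modulus of the corresponding entry of

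$$\begin{array}{c|cc}
&\text{common exit}&\text{rare exit}\\\hline
\text{common entry}&\tau+\sigma\epsilon\,w(1-y)+h&\sigma L\,wy+h\\
\text{rare entry}&\sigma L\,w'(1-y)+h&\sigma(L^2/\epsilon)\,w'y+h
\end{array}\tag{3}$$

The *offset* $h$ may depend on the index and on both types, but not on $\sigma$ or $\tau$. The *residuals* of an index are
$$w(1-y)\ \text{ and }\ w'y\quad\text{if }p>2,\qquad\qquad wy\ \text{ and }\ w'(1-y)\quad\text{if }p<2.$$
Since $\max(|y|,|1-y|)\ge1/2$, we have
$$\text{both residuals have modulus}<\theta\ \Longrightarrow\ \min(|w|,|w'|)<2\theta.\tag{4}$$

The idea of the next lemma is as follows. A small symmetric signal added to a large number is charged quadratically, whereas an isolated signal is charged at its $p$-th power. The signals on the diagonal of (3) thus have weights of order $\epsilon^2$ and $\delta^2\epsilon^{-p}$, and the other two have weight of order $\delta$. If $\delta$ lies well between $\epsilon^2$ and $\epsilon^p$, one of these pairs dominates the other. There is room for such a $\delta$ exactly when $p\ne2$.

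**Lemma 5.** *Let $p\neq2$, and let $\nu$ and $\theta$ be reciprocals of positive integers. One can choose $\epsilon$, $\delta$, $L$, the law of $\tau$, and $\eta\in(0,\theta]$ so that every $M$ of the form (3) has the following properties.*

1. *If $\mathbb E|M|^p<1$, then all residuals have modulus less than $\theta$.*
2. *If all offsets vanish, all $w,w',y$ lie in $[0,1]$, and all residuals are at most $\eta$, then $\mathbb E|M|^p<1$. When $p>2$, we even have $\max|M|<1$.*

*For fixed rational $p$, rational choices can be computed in time polynomial in $1/(\nu\theta)$.*

*Proof.* We treat $p>2$ here. The case $p<2$ is in the appendix. Choose $\epsilon>0$ with
$$\epsilon^{p-2}\le\frac{\nu^2\theta^{p+2}}{8\cdot4^p(p+2)},\tag{5}$$
and set $L=1/2$ and $\delta=\eta=\nu\theta^2\epsilon^2/8$. Let $\tau=\pm(1-\delta)$ with equal probabilities. For fixed $p$, we can take $1/\epsilon$ to be an integer that is polynomial in $1/(\nu\theta)$.

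Under the hypotheses of Statement 2, the four entries of (3) have moduli at most $1-\delta+\epsilon\delta$, $1/2$, $1/2$, and $\delta/(4\epsilon)$. All are less than one.

For Statement 1, condition on an index and on both types being common. The conditional second moment of $M$ is
$$(1-\delta)^2+\epsilon^2w^2(1-y)^2+h^2.$$
If some index has $|w(1-y)|\ge\theta$, then, as $\delta\le1/8$,
$$\mathbb EM^2\ge(1-\delta)^2\big((1-\delta)^2+\nu\epsilon^2\theta^2\big)=(1-\delta)^4+8\delta(1-\delta)^2\ge1.$$
Hence $\mathbb E|M|^p\ge1$.

Suppose instead that some index has $|w'y|\ge\theta$. Given this index and two rare types, the second moment of $M$ is at least $(\theta/(4\epsilon))^2$. Applying Jensen's inequality conditionally, we obtain
$$\mathbb E|M|^p\ge(1-\delta)^{p+2}+\nu\delta^2\Big(\frac{\theta}{4\epsilon}\Big)^p\ge1-(p+2)\delta+\delta\,\frac{\nu^2\theta^{p+2}}{8\cdot4^p\,\epsilon^{p-2}}\ge1,$$
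where the last step is (5). ∎

### C. Encoding a Graph in the Feasible Set

Let $G$ be a graph whose $n$ vertices are partitioned into nonempty blocks. Define
$$Z=\Big\{\zeta\in\mathbb R^n_{\ge0}:\ \zeta\text{ sums to one on each block, and }\zeta_v\zeta_{v'}=0\text{ for each edge }vv'\Big\}.$$
We may assume that no vertex is isolated. Otherwise, add a block of two new vertices and join one of them to every other vertex. This only appends the constant coordinates $(0,1)$ to $Z$. Take the parameters of Lemma 5 for $\nu=1/n^2$ and $\theta=1/(4n)$.

**The System.** The state is $x=(c,s,z)\in\mathbb R^3$ and the input is scalar. In a *control mode* the dynamics are $x^+=(c,s,u)$. All other modes have $B_i=0$. One round of the chain has five steps.

1. The chain starts in mode $o$, where $x^+=(c,0,0)$.
2. It draws a block, with probability proportional to its size, and a fair sign $\sigma$. It visits a mode with $x^+=(c,\sigma c,0)$.
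3. Let the block be $\{v_1,\dots,v_b\}$. For $l=1,\dots,b-1$, the chain visits a control mode labelled $v_l$. With probability $1/(b-l+1)$, it then visits a mode with $x^+=(c,z,0)$, *selects* $v_l$, and goes to Step 4. Otherwise it visits a mode with $x^+=(c,s-z,0)$ and continues. If no earlier vertex is selected, it selects $v_b$.
4. Having selected $v$, it draws a uniformly random neighbor $v'$. With probability $1-\delta$, it passes through a mode with $x^+=(c,\epsilon s,0)$ to a control mode labelled $(v,v')$. With probability $\delta$, it passes through a mode with $x^+=(0,Ls,0)$ to the control mode labelled $(v',v)$.
5. With probability $1-\delta$, it draws $\tau$ and visits a mode with $x^+=(\tau c+s-z,0,0)$. With probability $\delta$, it visits a mode with $x^+=(Lz/\epsilon,0,0)$. It then returns to $o$.

We use a separate uncontrolled mode for each outcome at each position, and exactly one control mode for each label. This defines an irreducible Markov chain satisfying the hypotheses of Lemma 2. The control mode $(v,v')$ has a common entry from $v$ and a rare entry from $v'$.

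**The Multiplier.** During a round, $z=0$ whenever a control mode $j$ is entered. The feedback there is thus $u=h_jc+y_js$, where $h_j$ and $y_j$ are the first two entries of $-K_j$. In each block, put $y_{v_b}=1$ and
$$w_{v_l}=y_{v_l}\prod_{i<l}(1-y_{v_i}).\tag{6}$$
For every $K$, these numbers sum to one on each block.

In Step 3, the coordinate $s$ is replaced by either $y_js+h_jc$ or $(1-y_j)s-h_jc$. So a round that starts at $e_1$ and selects $v$ reaches Step 4 in the state $(1,\sigma w_v+h,0)$, where $h$ does not depend on $\sigma$.

Applying Steps 4 and 5 now gives exactly (3). The index is the control mode $j=(v,v')$, with $w=w_v$, $w'=w_{v'}$, and $y=y_j$. All offsets vanish when all $h_j$ do. The selected vertex is uniform and independent of the two types, so each index has conditional probability at least $1/n^2$.

**Lemma 6.** *For $p\ne2$, the set $Z$ is a homotopy retract of the set $\mathbb K_p$ of this system. If $p>2$, the map $\iota$ takes values in $\mathbb K_\infty$.*

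*Proof.* Let $\zeta\in Z$. For a vertex $v$ in a block of size $b$, put $w_v=(1-\eta)\zeta_v+\eta/b>0$. Define the gain $\iota(\zeta)$ by
$$y_{v_l}=\frac{w_{v_l}}{\sum_{i\ge l}w_{v_i}},\qquad y_{(v,v')}=\begin{cases}w_v/(w_v+w_{v'}),&p>2,\\ w_{v'}/(w_v+w_{v'}),&p<2,\end{cases}$$
with all other entries zero. This gain is continuous in $\zeta$ and is consistent with (6). Both residuals of $(v,v')$ equal
$$\frac{w_vw_{v'}}{w_v+w_{v'}}\le\min(w_v,w_{v'})\le\eta.$$
By Lemmas 2 and 5, $\iota(\zeta)$ lies in $\mathbb K_p$, and in $\mathbb K_\infty$ when $p>2$.

Conversely, let $K\in\mathbb K_p$ and define $w$ by (6). Each block has a vertex with $w_v\ge1/n>2\theta$. We can therefore normalize the numbers $\max(w_v-2\theta,0)$ to sum to one on each block. Call the result $\varrho(K)$. It is continuous in $K$. By Lemmas 2 and 5 and by (4), it vanishes at one end of every edge. Hence $\varrho(K)\in Z$.

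Finally, $\eta<2\theta$ implies that the support of $\varrho(\iota(\zeta))$ is contained in that of $\zeta$. The segment between these two points thus lies in $Z$, which gives the homotopy. ∎

We can now solve the problem posed in Section II-C.

**Theorem 1.** *Let $0<p<\infty$ and $d\ge1$.*

1. *If $p=2$, or $d=1$, or $d=2$ and $p\ge1$, then $\mathbb K_p$ is empty or contractible for every MJLS with $d$ states.*
2. *In every other case, $\mathbb K_p$ is disconnected for some single-input MJLS with $d$ states.*
3. *If $p\ne2$ and $d\ge3$, every nonempty finite simplicial complex is a homotopy retract of $\mathbb K_p$ for some single-input MJLS with $d$ states.*

*Proof.* Lemma 4 covers $p=2$. It also covers $d=2$ with $p\ge1$, where the rank condition is automatic. If $d=1$, moving each $K_i$ linearly to $B_i^\dagger A_i$ increases no $|\Gamma_i|$, so $\mathbb K_p$ is empty or star-shaped. This proves Statement 1.

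For Statement 3, let the vertices of $G$ be the nonempty faces of the complex, placed in a single block. Join two faces when neither contains the other. Then $Z$ is the barycentric subdivision of the complex, and Lemma 6 settles $d=3$. For larger $d$, append coordinates that every mode resets to zero. This replaces $\mathbb K_p$ by its product with a vector space.

A complex consisting of two points gives Statement 2 for $d\ge3$. It remains to treat $d=2$ and $p<1$. Take a mode with $(c,z)^+=(c,u)$. With equal probabilities, let it be followed by a mode with $(c,z)^+=(2z,0)$ or one with $(c,z)^+=(2c-2z,0)$, after which the chain returns. If $u=yc$ when $z=0$, then
$$\mathbb E|M|^p=2^{p-1}\big(|y|^p+|1-y|^p\big).$$
This is less than one at $y=0$ and $y=1$, and equals one at $y=1/2$. By Lemma 2, $\mathbb K_p$ is disconnected. ∎

## IV. Algorithms and Obstructions

In this section, we study what the geometry of $\mathbb K_p$ means for policy search. The first two results need only a reduced version of the system in Section III-C. Fix $p\ne2$, and take the parameters of Lemma 5 for $\nu=1$ and $\theta=1/8$.

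| Mode | Next state | Next mode |
|---|---|---|
| $1$ | $(c,0,u)$ | $2_+$ or $2_-$ with probability $(1-\delta)/2$ each; $3$ with probability $\delta$ |
| $2_\pm$ | $(c,\pm\epsilon z,0)$ | $4$ |
| $3$ | $(0,L(c-z),0)$ | $4$ |
| $4$ | $(c,s,u)$ | $5_\tau$ with total probability $1-\delta$, split by the law of $\tau$; $6$ with probability $\delta$ |
| $5_\tau$ | $(\tau c+s-z,0,0)$ | $1$ |
| $6$ | $(Lz/\epsilon,0,0)$ | $1$ |

For $p>2$, this system has eight modes. Let $a(K)$ be the first entry of $-K_1$, and define the slab
$$\mathbb S=\{K:1/4\le a(K)\le3/4\}.$$

**Lemma 7.** *For the reduced system, $\mathbb K_p\cap\mathbb S=\emptyset$. The set $\mathbb K_p$ contains gains $\underline K$ and $\overline K$ with $\underline K_1=0$ and $\overline K_1=-e_1^T$. If $p>2$, we may take $\underline K=0$, $\overline K_4=-e_2^T$, and $\overline K_i=0$ for $i\ne1,4$. Both gains then lie in $\mathbb K_\infty$.*

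*Proof.* Lemma 2 applies with $o=1$. The multiplier has the form (3) with a single index, where $w=a(K)$, $w'=1-a(K)$, and $y$ is the second entry of $-K_4$. The offsets vanish when the first entry of $K_4$ does.

On $\mathbb S$ we have $\min(w,w')\ge2\theta$, so (4) and Lemma 5 give the first claim. The residuals vanish at $(a,y)=(0,0)$ and $(1,1)$ if $p>2$, and at $(a,y)=(0,1)$ and $(1,0)$ if $p<2$. Set all other gain entries to zero and apply Statement 2 of Lemma 5. ∎

### A. Gradient-Based Methods for the Quadratic Cost

We now choose the weights so that the optimal gain lies on the far side of the slab.

**Theorem 2.** *For every $r>1$, there is an MJLS quadratic control problem with three states, one input, and eight modes that has the following properties.*

1. *The rollout costs $J(0)$ and $J(K^*)$ are bounded random variables.*
2. *Every continuous path from $0$ to $K^*$ contains a gain $K$ with $\mathbb EJ(K)^r=\infty$. So does every sequence that starts at $0$, converges to $K^*$, and changes each entry by at most $1/2$ per step.*
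3. *For all sufficiently small step sizes, each of the three methods in Proposition 1, started at $0$, visits such a gain.*

*Proof.* Take the reduced system with $p=2r$. Let $R_i=1$ and $Q_i=I$, except that
$$Q_3=I+q(e_1-e_3)(e_1-e_3)^T,\qquad Q_6=I+q(e_2-e_3)(e_2-e_3)^T.\tag{7}$$
Denote the resulting cost by $C^{(q)}$. We can write
$$C^{(q)}(K)=C^{(0)}(K)+qD_0+qD(K).$$
Here $D_0$ is the contribution of the two rank-one terms at time zero, which does not depend on $K$. The term $D(K)\ge0$ is their contribution at later times.

Mode $3$ is entered only from mode $1$, and at such a time $c_t-z_t=(K_1-\overline K_1)x_{t-1}$. Mode $6$ is entered only from mode $4$, and at such a time $s_t-z_t=(K_4-\overline K_4)x_{t-1}$. Hence $D(\overline K)=0$. Keeping only $t=1$ and using (1), we also have
$$D(K)\ge\delta\gamma_2\big(\pi_1\|K_1-\overline K_1\|^2+\pi_4\|K_4-\overline K_4\|^2\big).$$

Optimality of $K^*$ gives $qD(K^*)\le C^{(0)}(\overline K)<\infty$. Since $K_i^*=0$ in the uncontrolled modes, $K^*\to\overline K$ as $q\to\infty$. The set $\mathbb K_\infty$ is open, so for large $q$ we have $K^*\in\mathbb K_\infty$ and $a(K^*)>3/4$. Fix such a $q$. Statement 1 follows from Lemmas 1 and 7.

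The paths and sequences in Statement 2 must meet $\mathbb S$. By the same two lemmas, $\mathbb EJ^r=\infty$ there.

Finally, the update directions of the three methods are bounded on the compact set $\{C\le C(0)\}$. For small step sizes, their iterates therefore form a sequence of the kind in Statement 2. ∎

Taking $r=2$ shows that a finite-variance path need not exist. No penalty or preconditioner can repair this, because the obstruction applies to all paths.

Taking $r$ close to one makes plain Monte Carlo evaluation arbitrarily slow. Suppose $C(K)<\infty$ and $\mathbb EJ(K)^r=\infty$. By the Borel-Cantelli lemma, independent rollout costs $J_1,J_2,\dots$ satisfy $\limsup_NJ_N/N^{1/r}=\infty$ almost surely. Their averages $\bar J_N$ then satisfy
$$\limsup_{N\to\infty}N^{1-1/r}\,|\bar J_N-C(K)|=\infty\quad\text{almost surely.}$$
Theorem 2 does not rule out methods that jump over the slab, or methods that estimate a model instead of averaging costs.

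### B. Local Minima of the Cost of Order $p$

By Lemma 1, the compactness of sublevel sets proved in [3] holds for every exponent. The next result shows that gradient dominance can fail for every exponent other than two.

**Theorem 3.** *Let $p\neq2$ and $\Lambda>1$. There is a problem with three states and one input in which $C_p$ has a local minimizer with cost at least $\Lambda\min C_p$.*

*Proof.* Take the reduced system with $Q_3$ as in (7) and all other weights equal to the identity. By Lemma 7, the set
$$O=\mathbb K_p\cap\{a<1/4\}=\mathbb K_p\cap\{a\le1/4\}$$
is open and nonempty. By Lemma 1, it meets each sublevel set of $C_p$ in a compact set. So $C_p$ attains its minimum over $O$, and any point attaining it is a local minimizer.

Set $b_0=\pi_3\mathbb E|(e_1-e_3)^Tx_0|^p$ and $b_1=\pi_1\delta\gamma_p(3/4)^p$. On $O$ we have $\|K_1-\overline K_1\|\ge3/4$. The terms $t=0$ and $t=1$, together with (1), give
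$$C_p(K)\ge q^{p/2}(b_0+b_1)\quad\text{for all }K\in O.$$

At $\overline K$, only the term $t=0$ depends on $q$. Hence $q^{-p/2}C_p(\overline K)\to b_0$ as $q\to\infty$. Choose $\pi_1=1/2$ and $\pi_3>0$ so small that $b_1>\Lambda b_0$, and then take $q$ large. ∎

### C. Computational Complexity

Mean-square stabilizability is a semidefinite feasibility problem [4]. For the other moments, we use the NP-hardness of 3-SAT, through the graph of conflicting literals [19]. We also use the following theorem of [20]. Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether single-variable flips lead from one to the other through satisfying assignments.

**Theorem 4.** *Fix a rational $p>0$ with $p\ne2$, and consider MJLS with rational data, three states, and one input.*

1. *Deciding whether $\mathbb K_p\ne\emptyset$ is NP-hard.*
2. *Deciding whether two given rational gains in $\mathbb K_p$ lie in the same component is PSPACE-hard.*
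3. *If $p>2$, it is NP-hard to distinguish $\mathbb K_\infty\neq\emptyset$ from $\mathbb K_p=\emptyset$, even when a gain in $\mathbb K_2$ is supplied.*

*Proof.* Take a 3-CNF formula and discard the clauses that contain both a variable and its negation. Let the vertices of $G$ be the occurrences of literals, let the blocks be the clauses, and join complementary literals. By Lemma 5, the system of Section III-C can be built in polynomial time.

For a satisfying assignment $\chi$, let $Z_\chi$ consist of the points of $Z$ supported on literals that are true under $\chi$. This set is nonempty, compact, and convex. The support of any point of $Z$ is consistent and meets every clause, so the sets $Z_\chi$ cover $Z$. Thus $Z\ne\emptyset$ if and only if the formula is satisfiable. Lemma 6 now gives Statement 1 and the gap in Statement 3.

To complete Statement 3, set $y_j=1$ in every control mode and all other gain entries to zero. Since $\delta\le\epsilon^2/8$, (3) gives
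$$\mathbb EM^2\le(1-\delta)^4+\frac\delta4+\frac{\delta^2}{16\epsilon^2}<1.$$
So this gain lies in $\mathbb K_2$.

For Statement 2, note that $Z_\chi$ meets $Z_{\chi'}$ if and only if every clause has a literal that is true under both assignments. This holds when $\chi$ and $\chi'$ differ in one variable, because no clause contains complementary literals. Conversely, when it holds, flipping the differing variables one at a time keeps every clause satisfied.

Hence points $\zeta\in Z_\chi$ and $\zeta'\in Z_{\chi'}$ are joined by a path in $Z$ if and only if $\chi$ and $\chi'$ are joined by flips. Choose $\zeta$ and $\zeta'$ with entries in $\{0,1\}$. The gains $\iota(\zeta)$ and $\iota(\zeta')$ are computable in polynomial time, and Lemma 6 completes the reduction. ∎

For these systems, $\mathbb E|M|^p$ is an explicit sum of polynomially many terms, so the difficulty lies in finding a gain and not in evaluating one. With $p=4$, Statement 3 says that it is NP-hard to tell whether some gain has a bounded rollout cost or no gain has a rollout cost of finite variance.

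## V. Conclusion and Future Work

We have determined when the $p$-th moment stabilizing gains of an MJLS are guaranteed to form a connected set. With three or more states, this happens only for $p=2$. At every other exponent, the feasible set can have arbitrarily rich topology and the natural cost can have poor local minima. The quadratic problem inherits an obstruction: every continuous route between two gains with bounded rollout costs may cross a region of heavy tails.

Our examples use rare transitions, and they become badly conditioned as $p\to2$. It would be useful to know how large $|p-2|$ must be, in terms of the conditioning, before a barrier can appear. Another question is suggested by Lemma 3, where the rank condition serves only to make the improved policy linear. One may ask whether a model-free method can use nonlinear intermediate policies to go around the barrier efficiently.

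## References

[1] B. Hu, K. Zhang, N. Li, M. Mesbahi, M. Fazel, and T. Başar, "Towards a theoretical foundation of policy optimization for learning control policies," arXiv:2210.04810, 2022.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

[3] J. P. Jansch-Porto, B. Hu, and G. E. Dullerud, "Policy optimization for Markovian jump linear quadratic control: Gradient-based methods and global convergence," arXiv:2011.11852, 2020.

[4] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[5] Y. Fang and K. A. Loparo, "Stochastic stability of jump linear systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[6] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

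[7] R. M. Jungers and V. Y. Protasov, "Fast methods for computing the $p$-radius of matrices," *SIAM J. Sci. Comput.*, vol. 33, 2011.

[8] J. Bu, A. Mesbahi, and M. Mesbahi, "On topological and metrical properties of stabilizing feedback gains: The MIMO case," arXiv:1904.02737, 2019.

[9] X. Zhang and G. Jia, "Convergence of policy gradient for stochastic linear-quadratic control problem in infinite horizon," arXiv:2404.11382, 2024.

[10] H. Feng and J. Lavaei, "Connectivity properties of the set of stabilizing static decentralized controllers," *SIAM J. Control Optim.*, vol. 58, 2020.

[11] Y. Zheng, Y. Tang, and N. Li, "Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control," arXiv:2102.04393, 2021.

[12] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[13] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

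[14] Z. Liu, "Computational complexity of static output feedback stabilization," arXiv:2610.00390, 2026.

[15] J. Bhandari and D. Russo, "Global optimality guarantees for policy gradient methods," arXiv:1906.01786, 2019.

[16] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[17] S. Kakutani, "Some characterizations of Euclidean space," *Japan. J. Math.*, vol. 16, 1939.

[18] A. Hatcher, *Algebraic Topology*. Cambridge University Press, 2002.

[19] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.

[20] P. Gopalan, P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou, "The connectivity of Boolean satisfiability: Computational and structural dichotomies," *SIAM J. Comput.*, vol. 38, 2009.

## Appendix

### Proof of Lemma 5 for $p<2$

Choose, in this order, integers $L$ and $m$ and positive numbers $\eta$, $\epsilon$, $\delta$ with
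$$\nu(L\theta)^p\ge8,\qquad m\ge32L^{2p},\qquad(L\eta)^p\le\frac18,$$
$$(2m\epsilon)^{2-p}\le\frac1{2m},\qquad\frac{4\epsilon^p}m\le\delta\le\frac{8\epsilon^p}m.$$
These conditions imply $L\ge1$, $\eta\le\theta$, $\epsilon\le1/(2m)$, and $\delta\le1/4$.

Let $\tau$ be uniform on $\{\lambda l:l=-m,\dots,m\}$, where $\lambda>0$ is chosen so that
$$1\le\mathbb E|\tau|^p\le1+\delta/4.$$
Since $|\tau|\le\lambda m$, we have $\lambda\ge1/m$. For fixed rational $p$, the numbers $L$, $m$, $1/\eta$, $1/\epsilon$, and $1/\delta$ can be taken to be integers that are polynomial in $1/(\nu\theta)$. A rational $\lambda$ is then found by bisection.

We need two bounds on $\tau$. The first is
$$\mathbb E|\tau+g|^p\ge\mathbb E|\tau|^p\quad\text{for all }g\in\mathbb R.\tag{A.1}$$
For $p\ge1$, the left side is even and convex in $g$, which proves (A.1). For $p<1$, it is concave between consecutive multiples of $\lambda$, so it suffices to consider $g\in\lambda\mathbb Z$. It is then an average of $|\cdot|^p$ over $2m+1$ consecutive multiples of $\lambda$, which is smallest when they are centered at zero.

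The second bound is
$$\mathbb E|\tau+g|^p\le\mathbb E|\tau|^p+\epsilon^p/m\quad\text{for }|g|\le\epsilon.\tag{A.2}$$
The atom at zero adds at most $\epsilon^p/(2m)$. For a pair of atoms $\pm t$ with $t\ge\lambda$, we have $t-|g|\ge1/(2m)$. Taylor's theorem and $|p(p-1)|\le2$ give
$$\tfrac12\big(|t+g|^p+|t-g|^p\big)-t^p\le\epsilon^2(2m)^{2-p}=\epsilon^p(2m\epsilon)^{2-p}\le\frac{\epsilon^p}{2m}.$$
Averaging over the atoms proves (A.2).

To prove Statement 1, suppose that some residual has modulus at least $\theta$. Its index and its off-diagonal entry of (3) occur with probability at least $\nu\delta(1-\delta)$. Whatever the offset, $|M|\ge L\theta$ there for at least one value of $\sigma$. When both types are common, (A.1) shows that the conditional $p$-th moment is at least one. Hence
$$\mathbb E|M|^p\ge(1-\delta)^2+\tfrac12\nu\delta(1-\delta)(L\theta)^p\ge1-2\delta+4\delta(1-\delta)\ge1.$$

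Under the hypotheses of Statement 2, we apply (A.2) to the first entry of (3) and bound the other three directly:
$$\begin{aligned}\mathbb E|M|^p&\le(1-\delta)^2\Big(1+\frac\delta4+\frac{\epsilon^p}m\Big)+2\delta(L\eta)^p+\delta^2\frac{L^{2p}}{\epsilon^p}\\&\le(1-\delta)^2+\frac\delta2+\frac\delta4+\frac\delta4=1-\delta+\delta^2<1.\qquad∎\end{aligned}$$
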